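# Local versus Global Optimality for Variable Selection in High-dimensional Varying-coefficient Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Xue and Qu (2012) used the truncated $L_1$ penalty to select variables in varying-coefficient models, and asked whether a local minimizer can share the optimality of the global one. We show that the minimizer found by difference convex (DC) programming falls short by a power of the sample size $n$. We assume $\alpha$-Hölder coefficient functions with $\alpha\ge1$, independent homoscedastic sub-Gaussian noise, and $d\ge n$ well-conditioned sub-Gaussian covariates, of which a bounded number are relevant.

If $\log d=o(n/\log^4n)$, the suitably tuned global minimizer is the oracle estimator once the squared norm of each nonzero coefficient function exceeds a multiple of $r_n^2=(\sqrt{\log d}/n)^{4\alpha/(4\alpha+1)}+(\log d)/n$. No method improves this rate. For $d$ polynomial in $n$ and at most $\sqrt n/\log^3n$ spline basis functions, we prove two further results. First, every concave penalty has a defect $\varphi$, which measures its departure from truncation. Its global minimizer needs a squared signal of order $(\varphi/n)^{2\alpha/(2\alpha+1)}+r_n^2$, and this suffices when $\varphi$ is below a constant. Second, the DC algorithm started at zero can fail at order $n^{-2\alpha/(2\alpha+1)}$ for all values of its tuning parameters. The gap is not computational: at the rate $r_n^2$, stepwise regression reaches the global minimizer in $O(\log n)$ moves from any starting model of size at most $\log n$.

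**Keywords:** concave penalty, difference convex programming, minimax rate, model selection, oracle property, stepwise regression, truncated $L_1$ penalty

## 1. Introduction

Studies that follow thousands of markers across time or age usually ask first which markers affect the response. The varying-coefficient model (Hastie and Tibshirani, 1993) suits this question because each effect may be an unknown smooth function. Selection methods for its high-dimensional version include the adaptive group LASSO (Wei, Huang and Li, 2011) and forward selection (Cheng, Honda and Zhang, 2016).

Xue and Qu (2012) combined polynomial splines with the truncated $L_1$ penalty (TLP) of Shen, Pan and Zhu (2012). Their oracle theorem concerns the global minimizer of a nonconvex criterion, whereas their DC algorithm computes a local minimizer. They left open whether the local minimizer can have the same optimality. Huang, Breheny and Ma (2012) raised the corresponding question for concave group penalties in general.

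For well-conditioned linear models with few relevant covariates, the answer is yes. The DC algorithm finds the oracle estimator at the optimal order of signal strength (Zhang, 2013). Similar results hold for local solutions under the SCAD penalty of Fan and Li (2001) and the MCP of Zhang (2010); see Fan, Xue and Zou (2014) and Loh and Wainwright (2017). The choice among these penalties, and between local and global solutions, then affects only constants. The bad local minima of Zhang, Wainwright and Jordan (2017) arise from ill-conditioned designs.

When the coefficients are functions, there are two relevant rates. The squared estimation error of one function is of order $n^{-2\alpha/(2\alpha+1)}$ (Klopp and Pensky, 2015). Selection guarantees for correlated groups typically require a signal at least as large as the estimation error, as for the group LASSO (Lounici et al., 2011) and group splicing (Zhang et al., 2023). In sequence models with independent groups, selection is possible at the faster rate of nonparametric testing (Kolar, Lafferty and Wasserman, 2011; Ingster and Stepanova, 2014; Butucea et al., 2023). Hazimeh, Mazumder and Radchenko (2023) give exact algorithms, a hierarchy of local minima, and prediction and estimation bounds for the group $L_0$ criterion. To our knowledge, these works do not determine which penalties and algorithms attain the faster rate with correlated covariates.

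We answer this question for well-conditioned designs and homoscedastic noise. The global minimizer of the TLP criterion attains the minimax selection rate when the number of relevant covariates is bounded (Theorems 1 and 2). For polynomially many covariates and at most $\sqrt n/\log^3n$ basis functions, a single number attached to a concave penalty bounds its selection rate from below, and determines that rate when the number is small (Theorem 3). Only penalties that are truncated to within a polynomially small error are optimal.

In the same range, the DC algorithm started at zero cannot improve on the estimation rate, however it is tuned (Theorem 4). Thus the question of Xue and Qu has a negative answer for their algorithm when signals are weak. It has a positive answer for a different notion of locality. Among small models, the true model is the only one that cannot be improved by adding or deleting a covariate and refitting. Stepwise regression therefore finds the global minimizer in polynomial time (Theorem 5).

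Section 2 describes the model and Section 3 studies global minimizers. Section 4 treats algorithms and tuning. Section 5 presents the example behind the negative results, and Section 6 discusses their scope. Conditions and proofs are in the appendices.

## 2. Varying-coefficient Model

We observe $n$ independent copies of $(X,U,Y)$, where $X\in\mathbb R^d$, $U\in[0,1]$ and
$$Y=\sum_{j\in A_0}\beta_j(U)X_j+\varepsilon. \tag{1}$$
The noise has mean zero and variance $\sigma^2$. The unknown set $A_0$ has between $1$ and $d_0$ elements, and $\|\beta_j\|_2\ge b$ for $j\in A_0$, where $\|\cdot\|_2$ is the norm of $L_2[0,1]$. The signal strength $b=b_n$ may tend to zero. We assume $d\ge n$ throughout and write $\ell=\log d$.

Let $\mathcal P(b)$ be the class of distributions satisfying conditions (C1)–(C5) of Appendix A. Let $\mathcal P'(b)$ be the subclass satisfying (C5′), under which $X$ is sub-Gaussian as a vector. We ask how small $b$ can be while $A_0$ is still recovered with probability tending to one.

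## 3. Model Selection in High-dimensional Data

Let $\mathcal S_J$ be the $J$-dimensional space of splines of degree $p\ge1$ with equally spaced knots, where $J=J_n\ge p+1$ is nonrandom. Put $y=(Y_1,\dots,Y_n)^T$ and
$$E_j=\{(s(U_i)X_{ij})_{i\le n}:s\in\mathcal S_J\}\subset\mathbb R^n,\qquad \nu=\sqrt{J\ell}+\ell .$$
Let $P_A$ be the orthogonal projection onto $E_A=\sum_{j\in A}E_j$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm.

A *concave penalty* is a concave nondecreasing function $\pi$ on $[0,\infty)$ with $\pi(0)=0$ and $\pi\not\equiv0$. It may jump at zero. We consider
$$L_\pi(f)=\frac12\Big\|y-\sum_{j=1}^df_j\Big\|^2+\sum_{j=1}^d\pi(\|f_j\|),\qquad f_j\in E_j. \tag{2}$$
The support of $f$ is $\{j:f_j\ne0\}$. The oracle estimator $\tilde f$ is the least squares fit on $A_0$. The criterion of Xue and Qu (2012), multiplied by $n$, is (2) with
$$\pi(t)=n\lambda\min\{t/(\sqrt n\,\tau),\,1\}. \tag{3}$$

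**Theorem 1** *Assume (C1)–(C6), which allow $d_0$ to diverge. There are constants $C_1,C_2$, not depending on $d_0$, such that the following holds with probability tending to one, uniformly over $\mathcal P(b)$. For all $\lambda$ and $\tau>0$ with*
$$2n\lambda=\sigma^2J+T,\qquad C_1\nu\le T\le nb^2/C_2,\qquad \tau^2\le\lambda/2, \tag{4}$$
*the oracle estimator has support $A_0$ and is the unique global minimizer of (2) under the penalty (3).*

Thus $nb^2$ need only be of order $\sqrt{J\ell}+\ell$, which can be far smaller than the number $J$ of parameters in a group. In comparison, condition (C9) of Xue and Qu (2012) asks for a separation of larger order than $Jd\log(Jd)$. Their separation is at most of order $n$, so that condition forces $d=o(n)$.

For $\varphi\ge0$, define
$$r_n^2(\varphi)=\Big(\frac{\varphi}{n}\Big)^{2\alpha/(2\alpha+1)}+\Big(\frac{\sqrt\ell}{n}\Big)^{4\alpha/(4\alpha+1)}+\frac{\ell}{n},\qquad r_n=r_n(0).$$

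**Theorem 2** *Let $d_0$ be fixed and $\ell=o(n/\log^4n)$. There are constants $c,C>0$ such that:*

*(a) If $b\ge Cr_n$, then $J,\lambda,\tau$ can be chosen to satisfy (C6) and (4), with $J=O(n^{2/5})$.*

*(b) $\liminf_n\inf_{\hat A}\sup_{\mathcal P'(cr_n)}P(\hat A\ne A_0)\ge1/2$, where the infimum is over all selection procedures.*

To compare penalties, define the *threshold* and the *defect* of $\pi$ by
$$\zeta(\pi)=\inf_{t>0}\Big\{\frac t2+\frac{\pi(t)}t\Big\},\qquad \varphi(\pi)=\frac{2\pi(2\zeta)}{\zeta^2}-1 .$$
In an orthogonal design, $\zeta$ is the level at which a group enters the model. The definition gives $\pi(\zeta)\ge\zeta^2/2$. Hence $\varphi\ge0$, with equality exactly when $\pi$ equals $\zeta^2/2$ on $[\zeta,\infty)$. The rescaling $\pi\mapsto s^2\pi(\cdot/s)$ multiplies the threshold by $s$ and preserves the defect. Direct calculation gives Table 1.

| Penalty | Defect |
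|---|---|
| $L_0$, or TLP with $\tau^2\le\lambda/2$ | $0$ |
| Bridge with exponent $x\in(0,1)$ | positive, and $\sim x\log2$ as $x\to0$ |
| MCP with shape $x>1$ | $x-1$ if $x\le2$; $\;3-4/x$ if $x\ge2$ |
| SCAD with shape $x>2$ | $3-1/(x-1)$ |
| LASSO | $3$ |

Table 1: Defects of common penalties.

**Theorem 3** *Assume (C7), and let $\varphi_n\in[0,3]$. There are constants $\varphi_*,c,C>0$ such that:*

*(a) If $\varphi_n\le\varphi_*$, there are $J=O(n^{2/5})$ and $\zeta_n$ for which the following holds with probability tending to one, uniformly over $\mathcal P'(Cr_n(\varphi_n))$. For every concave penalty with threshold $\zeta_n$ and defect at most $\varphi_n$, global minimizers of (2) exist and all have support $A_0$.*

*(b) The model of Section 5 with $r=r_n(\varphi_n)$ belongs to $\mathcal P'(cr_n(\varphi_n))$. Under this model, for any sequence $J\le\sqrt n/\log^3n$, with probability tending to one no concave penalty with defect at least $\varphi_n$ has a global minimizer with support $A_0$.*

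Part (b) holds simultaneously over all penalties, so it covers any data-driven choice of the penalty. A defect bounded away from zero confines a method to the estimation rate. The minimax rate requires $\varphi_n=O(n^{-1/(4\alpha+1)})$, up to a logarithmic factor.

## 4. Implementation

We now ask which algorithms attain the rate of the global minimizer, and then turn to tuning.

### 4.1 The DC Algorithm

A *reweighting scheme* starts at $f^{(0)}$ and, for $t\ge1$, takes any
$$f^{(t)}\in\arg\min_f\ \frac12\Big\|y-\sum_jf_j\Big\|^2+\sum_j\mu_j^{(t)}\|f_j\|. \tag{5}$$
The weights satisfy $0\le\mu_j^{(t)}\le\mu^{(t)}$, with $\mu_j^{(t)}=\mu^{(t)}$ whenever $f_j^{(t-1)}=0$. The levels $\mu^{(1)}\ge\mu^{(2)}\ge\cdots$ are finite. Subject to these rules, the weights, levels and starting point may depend on the data in any way.

The DC algorithm of Xue and Qu (2012) is such a scheme, with $f^{(0)}=0$ and $\mu^{(t)}=\sqrt n\lambda/\tau$. So is the iterated local linear approximation (Zou and Li, 2008) of any concave penalty with finite slope at zero, including versions with warm starts along a decreasing path.

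**Theorem 4** *Assume (C7) and $J\le\sqrt n/\log^3n$. For a small constant $c>0$, consider the model of Section 5 with $r=n^{-\alpha/(2\alpha+1)}$. It belongs to $\mathcal P'(cr)$ and has $A_0=\{1,2,3\}$. With probability tending to one, the following holds for every reweighting scheme whose starting point has at most $\log n$ nonzero groups and has $f_3^{(0)}=0$: no iterate and no limit point has support $A_0$.*

In this model $b^2/r_n^2$ is of order $n^{2\alpha/\{(2\alpha+1)(4\alpha+1)\}}$, up to a logarithmic factor. With the tuning of Theorem 2, the global minimizer of the TLP criterion is therefore the oracle estimator, while the DC algorithm selects a wrong model.

### 4.2 A Stepwise Algorithm

Define
$$F(A)=\|(I-P_A)y\|^2+2n\lambda|A|. \tag{6}$$
Starting from a set $A$, repeat the following steps, which are a form of the procedure of Efroymson (1960).

1. If deleting some element of $A$ strictly lowers $F$, delete one such element.
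2. Otherwise, add the covariate that lowers $F$ the most. If no addition strictly lowers $F$, stop and return the least squares fit on $A$.

**Theorem 5** *Assume (C1)–(C6). With probability tending to one, uniformly over $\mathcal P(b)$, the following holds for all $\lambda,\tau$ satisfying (4). From every starting set of size at most $d_0\log n$, the algorithm stops at $A_0$ after $O(d_0\log n)$ moves and returns the global minimizer of the TLP criterion.*

In particular, no other set of that size is a local minimizer of $F$ under single additions and deletions. Each move takes at most $d$ least squares fits, so the running time is polynomial in $n$, $d$ and $d_0$. No consistent initial estimator is needed.

### 4.3 Tuning Parameter Selection

The leading term $\sigma^2J$ in (4) is half of the AIC penalty. It is the minimal penalty in the sense of Birgé and Massart (2007). Since $T$ can be much smaller than $J$, the variance must be estimated accurately.

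**Proposition 6** *Assume (C1)–(C6) and $J\le\sqrt n$. Run forward selection from the empty set for $\lceil C_3d_0\log n\rceil$ steps, where $C_3$ is a sufficiently large constant. Let $\hat\sigma^2$ be the final residual sum of squares divided by $n$. Then $J|\hat\sigma^2-\sigma^2|=o_p(\nu)$.*

Theorems 1 and 5 hold simultaneously over the range (4). They therefore apply to $2n\lambda=\hat\sigma^2J+T'$ whenever $2C_1\nu\le T'\le nb^2/(2C_2)$.

## 5. An Example

Fix any $a\in(0,1/3]$ and put $v=1-2a^2$. Let $U$ be uniform on $[0,1]$ and $\varepsilon\sim N(0,\sigma^2)$. Let $X_1,X_2,Z,X_4,\dots,X_d$ be standard normal, with all these variables independent. Set
$$X_3=a(X_1-X_2)+\sqrt v\,Z .$$
Given $r\in(0,1]$, let $N=\lceil r^{-1/\alpha}\rceil$, $b=cr$ and
$$\beta_1=\beta_2\equiv L,\qquad \beta_3(u)=\sqrt2\,b\cos(2\pi Nu),$$
where $L$ is the Hölder constant in (C1). The Hölder norm of $\beta_3$ is at most a constant times $bN^\alpha\le2^\alpha c$. Hence the model belongs to $\mathcal P'(b)$ for small $c$. Theorems 3(b) and 4 hold for every fixed $a$, with $c$ depending on $a$, so the design may be arbitrarily close to orthogonal.

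Here is an informal explanation, with $\sigma=1$. After covariates 1 and 2 have been fitted, the projection of the residual onto an irrelevant group has squared length about $J$. Its projection onto $E_3$ has squared length at most about $vJ+v^2nb^2$, because part of the noise in $E_3$ has already been removed. The DC algorithm compares these lengths with a common threshold. It therefore prefers irrelevant covariates unless $nb^2$ is of order $J$. Refitting all three groups instead lowers the residual sum of squares by about $J+vnb^2$ when the splines resolve $\beta_3$. The signal then competes only with fluctuations of order $\nu$. In a linear model, $J=1$ and the deficit $(1-v)J$ is negligible.

## 6. Discussion

Approximating the $L_0$ penalty closely improves the rate of variable selection in varying-coefficient models. Reweighted convex programs started at zero lose this improvement, and stepwise refitting retains it. These findings concern signals that tend to zero. They do not conflict with the good performance that Xue and Qu (2012) report for fixed signals.

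The optimal tuning uses the smoothness $\alpha$ and a constant noise variance. The negative results assume $J\le\sqrt n/\log^3n$, a range that contains the optimal orders for both estimation and selection. Theorem 4 does not cover starting points that already contain the weak covariate. For defects above $\varphi_*$ we prove only a lower bound.

## Appendix A. Assumptions

Fix $p\ge1$, $\alpha\in[1,p+1]$, $L>0$, $\sigma>0$ and $K_0\ge2$.

**(C1)** Model (1) holds with $1\le|A_0|\le d_0$ and $\|\beta_j\|_2\ge b$ for $j\in A_0$. The derivatives of $\beta_j$ of orders $0,\dots,\lceil\alpha\rceil-1$ are bounded by $L$. The last is Hölder with constant $L$ and exponent $\alpha-\lceil\alpha\rceil+1$.

**(C2)** The noise is independent of $(X,U)$, has mean zero and variance $\sigma^2$, and satisfies $E\exp\{\varepsilon^2/(K_0\sigma)^2\}\le2$.

**(C3)** The density of $U$ lies between $1/K_0$ and $K_0$ on $[0,1]$.

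**(C4)** The eigenvalues of $E(XX^T\mid U)$ lie between $1/K_0$ and $K_0$.

**(C5)** $E\{\exp(X_j^2/K_0^2)\mid U\}\le2$ for each $j$.

**(C5′)** $E[\exp\{(w^TX)^2/K_0^2\}\mid U]\le2$ for each unit vector $w$.

**(C6)** $d_0nJ^{-2\alpha}\le\nu$ and $(d_0\log n)^2J\ell=o(n)$.

**(C7)** $d_0\ge3$ is fixed and $\ell=O(\log n)$.

Conditions (C3) and (C4) are those of Xue and Qu (2012), and (C5) covers their bounded covariates. No irrepresentable condition is imposed, and the law of $X$ given $U=u$ need not be smooth in $u$.

The letters $c,C$ denote positive constants that may change between occurrences. They depend on $p,\alpha,L,\sigma,K_0$. They may also depend on $d_0$ where it is assumed fixed, and on $a$ in the example. Inequalities are asserted for large $n$.

## Appendix B. Outline of Proofs

Lemmas 7 and 8 control the design. Lemma 9 bounds four centered quadratic forms for each model, with an error proportional to the number of mistakes in that model. Two of the forms are sums over possible additions and deletions. Such sums are familiar from analyses of greedy methods (Das and Kempe, 2011; Jalali, Johnson and Ravikumar, 2011; Zhang, 2011). Centering each whole sum at its trace makes the noise cost $\nu$ per mistake, instead of $J+\ell$.

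Lemma 10 turns these bounds into properties of $F$. Lemma 11 relates concave penalties to $F$, using a rounding argument from the theory of exact relaxations of $L_0$ (Soubies, Blanc-Féraud and Aubert, 2017). Lemmas 12 and 13 analyze the example. Theorem 2(b) uses the classical random-sign construction of nonparametric testing together with Fano's inequality.

We use the following spline facts (de Boor, 2001), where $B(u)\in\mathbb R^J$ is the B-spline basis. Under (C1), there are $s_j^*\in\mathcal S_J$ with $\|\beta_j-s_j^*\|_\infty\le CJ^{-\alpha}$. Also $c\|w\|^2\le J\|w^TB\|_2^2\le C\|w\|^2$ for $w\in\mathbb R^J$. Finally, equivalence of norms on each knot interval gives $\|s'\|_2\le CJ\|s\|_2$ for $s\in\mathcal S_J$.

From now on $\varepsilon$ also denotes the vector of errors. Under (C2), for a fixed symmetric matrix $H$ and a fixed vector $w$, each of
$$|\varepsilon^TH\varepsilon-\sigma^2\operatorname{tr}H|\le C(\|H\|_F\sqrt x+\|H\|x),\qquad |w^T\varepsilon|\le C\|w\|\sqrt x \tag{7}$$
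fails with probability at most $2e^{-x}$. The first is the Hanson–Wright inequality (Rudelson and Vershynin, 2013).

## Appendix C. Technical Lemmas

**Lemma 7** *Assume (C3). Let $(U_i,W_i)$ be independent copies of $(U,W)$, where $W\in\mathbb R^k$ and $E[\exp\{(w^TW)^2/C\}\mid U]\le2$ for all unit $w$. Put $G=(J/n)\sum_iW_iW_i^T\otimes B(U_i)B(U_i)^T$. With probability at least $1-2J9^{k(p+1)}e^{-x}$,*
$$\|G-EG\|\le C'\big(\sqrt{Jx/n}+Jx/n\big).$$

**Proof:** Split $G$ according to the knot interval containing $U_i$. Each part acts on $k(p+1)$ coordinates, and each coordinate occurs in at most $p+1$ parts. It therefore suffices to bound every part.

For a fixed unit vector, the quadratic form of one part is an average of variables $\Theta=J\{w(U)^TW\}^2\,1(U\in I)$. Here $\|w(U)\|\le1$ and $P(U\in I)\le C/J$, so $E\Theta^s\le s!(CJ)^{s-1}$ for integers $s\ge2$. Apply Bernstein's inequality, and take a union bound over the intervals and over a $1/4$-net of size $9^{k(p+1)}$. ■

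Put $f_j^*=(s_j^*(U_i)X_{ij})_{i\le n}$ and $f^*=\sum_{j\in A_0}f_j^*$, and write $y=f^*+e+\varepsilon$. In Lemmas 8–10, $\bar\nu$ is any number with $\bar\nu\ge\max(\nu,d_0nJ^{-2\alpha})$.

**Lemma 8** *Assume (C1)–(C5), and let $\bar k\ge3d_0$. Suppose either that $\bar k^2J\ell=o(n)$, or that (C5′) holds, $d_0$ is fixed and $\bar kJ\ell=o(n)$. There is a constant $\kappa\ge1$, not depending on $\bar k$, such that with probability tending to one every $E_j$ has dimension $J$,*
$$\kappa^{-1}\sum_{j\in A}\|f_j\|^2\le\Big\|\sum_{j\in A}f_j\Big\|^2\le\kappa\sum_{j\in A}\|f_j\|^2\qquad(|A|\le\bar k,\ f_j\in E_j), \tag{8}$$
*and*
$$\|e\|^2\le C\bar\nu,\qquad\|f^*\|^2+\|y\|^2\le Cnd_0,\qquad\min_{j\in A_0}\|f_j^*\|\ge c\sqrt n\,b-C\sqrt{\bar\nu}. \tag{9}$$

**Proof:** Let $G_A$ be the matrix of Lemma 7 for $W=X_A$. By (C3), (C4) and the spline facts, the eigenvalues of $EG_A$ lie in $[c,C]$.

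In the first case, apply Lemma 7 to every pair of covariates with $x=4\ell$. Each block of $G_A-EG_A$ then has norm at most $C\sqrt{J\ell/n}$, so $\|G_A-EG_A\|\le C\bar k\sqrt{J\ell/n}\to0$. In the second case, apply it to every set of $\bar k$ covariates with $x=3\bar k\ell$, which gives the same limit. This proves (8), and shows that $\sum_is(U_i)^2X_{ij}^2$ lies between $cn\|s\|_2^2$ and $Cn\|s\|_2^2$ for all $s\in\mathcal S_J$.

Conditions (C4) and (C5) give $Ee_i^2\le Cd_0J^{-2\alpha}$ and $Ee_i^4\le Cd_0^4J^{-4\alpha}$. Since $d_0^2=o(n)$, Chebyshev's inequality gives $\|e\|^2\le Cnd_0J^{-2\alpha}$ with probability tending to one. Likewise $\|\varepsilon\|^2\le2n\sigma^2$. The remaining claims follow from $b-CJ^{-\alpha}\le\|s_j^*\|_2\le C$. ■

For a set $A$, write
$$k=|A\setminus A_0|,\qquad m=|A_0\setminus A|,\qquad q=k+m,\qquad\Delta=\|(I-P_A)f^*\|^2,$$
and define
$$H_1=P_{A\cup A_0}-P_A,\qquad H_2=P_{A\cup A_0}-P_{A_0},$$
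$$H_3=\sum_{j\in A_0\setminus A}(P_{A\cup\{j\}}-P_A),\qquad H_4=\sum_{j\in A\setminus A_0}(P_A-P_{A\setminus\{j\}}).$$
Then $f^{*T}H_1f^*=\Delta$ and $H_2f^*=0$. Call $A$ *small* if $|A\cup A_0|\le\bar k$.

**Lemma 9** *Under the conditions of Lemma 8, the following holds with probability tending to one. For small $A$, we have $\operatorname{tr}H_3=mJ$, $\operatorname{tr}H_4=kJ$ and*
$$\Delta\ge\kappa^{-1}\sum_{j\in A_0\setminus A}\|f_j^*\|^2,\qquad f^{*T}H_3f^*\ge\Delta/\kappa,\qquad f^{*T}H_4f^*\le\kappa^4\Delta. \tag{10}$$
*Moreover, for a constant $C_0\ge1$,*
$$\tfrac14f^{*T}Hf^*-C_0q\bar\nu\ \le\ y^THy-\sigma^2\operatorname{tr}H\ \le\ 3f^{*T}Hf^*+C_0q\bar\nu. \tag{11}$$
*This holds for $H=H_1,H_2$ and all $A$, and for $H=H_3,H_4$ and all small $A$.*

**Proof:** Condition on a design for which (8) and the bound on $e$ hold. The traces and the first part of (10) follow from (8). Let $V_j$ be an orthonormal basis matrix of $E_j$, and let $V_A$ collect these matrices for $j\in A$.

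Let $W$ have blocks $(I-P_A)V_j$ for $j\in A_0\setminus A$. The matrix $G=W^TW$ is a Schur complement, so its eigenvalues lie in $[1/\kappa,\kappa]$. Its block diagonal $D$ has eigenvalues in $[1/\kappa,1]$. Since $H_3=WD^{-1}W^T$ and $H_1=WG^{-1}W^T$, we obtain
$$\kappa^{-1}H_1\preceq H_3\preceq\kappa^2H_1 .$$

Next let $W$ consist of the blocks of $V_A(V_A^TV_A)^{-1}$ indexed by $A\setminus A_0$. Block $j$ spans the orthogonal complement of $E_{A\setminus\{j\}}$ in $E_A$. Together the blocks span the orthogonal complement of $E_{A\cap A_0}$ in $E_A$. The eigenvalues of $W^TW$ and of its block diagonal lie in $[1/\kappa,\kappa]$, so
$$H_4\preceq\kappa^2(P_A-P_{A\cap A_0}).$$
Also $f^{*T}(P_A-P_{A\cap A_0})f^*\le\|\sum_{j\in A_0\setminus A}f_j^*\|^2\le\kappa^2\Delta$. This proves (10).

Each matrix in (11) is positive semidefinite, with norm at most $\kappa^2$ and rank at most $qJ$. Put $\eta=f^*+e$ and use (7) with $x=3q\ell$. This gives
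$$|\varepsilon^TH\varepsilon-\sigma^2\operatorname{tr}H|\le Cq\nu,\qquad2|\eta^TH\varepsilon|\le\tfrac12\eta^TH\eta+Cq\ell .$$
At most $d^q$ sets have a given $q\ge1$, so the total failure probability is at most $16\sum_{q\ge1}d^{-2q}\to0$. Finally,
$$\tfrac12f^{*T}Hf^*-C\bar\nu\le\eta^TH\eta\le2f^{*T}Hf^*+C\bar\nu .$$
These bounds give (11) for $q\ge1$. For $q=0$ all four matrices vanish. ■

**Lemma 10** *Let $F(A)=\|(I-P_A)y\|^2+(\sigma^2J+T)|A|$. There are constants $C_1,C_2$ such that, on the events of Lemmas 8 and 9, the following hold whenever $C_1\bar\nu\le T\le nb^2/C_2$.*

*(a) For all $A$, $\ F(A)-F(A_0)\ge\Delta/8+qT/4$.*

*(b) For small $A$, $\ F(A)-F(A_0)\le3\Delta+2qT$.*

*(c) If $A\ne A_0$ is small and no deletion strictly lowers $F$, then some addition lowers $F$ by at least $\{F(A)-F(A_0)\}/(152\kappa^5d_0)$.*

**Proof:** Take $C_1=128\kappa^5C_0$. By (9), a large $C_2$ ensures $\min_{j\in A_0}\|f_j^*\|^2\ge16\kappa^2T$. Hence (10) gives, for small $A$,
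$$mT\le\Delta/(16\kappa). \tag{12}$$
We have
$$F(A)-F(A_0)=y^TH_1y-y^TH_2y+(k-m)(\sigma^2J+T).$$
Also $\operatorname{tr}H_1-\operatorname{tr}H_2=\dim E_{A_0}-\dim E_A\ge(m-k)J$, with equality for small $A$. Thus (11) gives (b), as well as
$$F(A)-F(A_0)\ge\Delta/4+(k-m)T-qT/12 .$$
If $k\ge2m$, then $k-m\ge q/3$ and (a) follows. Otherwise $|A\cup A_0|\le3d_0$, so $A$ is small. Then (12) gives $\Delta/8\ge2mT$, and (a) follows again.

For (c), sum the changes in $F$ over deletions of elements of $A\setminus A_0$. By (10) and (11),
$$0\le y^TH_4y-k(\sigma^2J+T)\le3\kappa^4\Delta+qT/2-kT .$$
Hence $kT\le6\kappa^4\Delta+mT$, and (12) gives $qT\le8\kappa^4\Delta$. In particular $\Delta>0$, so $m\ge1$. The decreases in $F$ from adding the elements of $A_0\setminus A$, one at a time to $A$, sum to
$$y^TH_3y-m(\sigma^2J+T)\ge\frac{\Delta}{4\kappa}-\frac{qT}{128\kappa^5}-mT\ge\frac{\Delta}{8\kappa}.$$
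One addition therefore gains at least $\Delta/(8\kappa d_0)$. By (b), $F(A)-F(A_0)\le19\kappa^4\Delta$, which proves (c). ■

Write $f_j=V_j\gamma_j$, so that $\|f_j\|=\|\gamma_j\|$. Define the residual $R=y-\sum_jf_j$ and the scores $g_j=V_j^TR$.

**Lemma 11** *Let $\pi$ be a concave penalty with threshold $\zeta$.*

*(a) At a global minimizer of $L_\pi$, $\|g_j\|\le\zeta$ for all $j$. If $t_j=\|\gamma_j\|>0$, then $\theta_j=\pi'(t_j)\ge0$ exists, $g_j=\theta_j\gamma_j/t_j$, and $t_j+\theta_j\ge\zeta$.*

*(b) Let $h(t)=\zeta t-t^2/2$ for $t\le\zeta$, and $h(t)=\zeta^2/2$ for $t\ge\zeta$. Then $\pi\ge h$. Every $f$ has a rounding $f'$ with $L_h(f')\le L_h(f)$, obtained by rescaling each block with norm in $(0,\zeta)$ to have norm $0$ or $\zeta$. If $f$ globally minimizes $L_\pi$, any one prescribed nonzero block can be kept nonzero.*

**Proof:** (a) Put $u=g_j+\gamma_j$. The vector $\gamma_j$ minimizes $\frac12\|u-\gamma\|^2+\pi(\|\gamma\|)$. If $\gamma_j=0$, comparison with $tu/\|u\|$ for all $t>0$ gives $\|u\|\le\zeta$.

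Otherwise $\gamma_j=tu/\|u\|$ with $t=t_j$, and comparison with zero gives $\|u\|\ge\zeta$. Put $\theta=\|u\|-t$. Minimality gives $\pi'_+(t)\ge\theta\ge\pi'_-(t)$, and concavity turns both inequalities into equalities.

It remains to show $\theta\le\zeta$. For $s\le t$, concavity gives $\pi(s)\ge\theta s$. For $s>t$, minimality gives
$$\pi(s)\ge\pi(t)+\theta(s-t)-(s-t)^2/2\ge\theta s-s^2/2 .$$
In both cases $s/2+\pi(s)/s\ge\theta$.

(b) The definition of $\zeta$ and monotonicity give $\pi\ge h$. With the other blocks and the direction of $\gamma_j$ fixed, $L_h$ is affine in $\|\gamma_j\|\in[0,\zeta]$. Move the blocks to a better endpoint one at a time. At a global minimizer of $L_\pi$, the slope for a block with $0<t_j<\zeta$ is $\zeta-t_j-\theta_j\le0$. A prescribed block can therefore be moved first, to norm $\zeta$. ■

The last two lemmas concern the model of Section 5. Dividing $Y$ by $\sigma$ rescales $L$, the weights and the penalty, and preserves defects. We may thus take $\sigma=1$. Let $\Sigma=E(XX^T)$, and let $\Pi_J$ be the $L_2$ projection onto $\mathcal S_J$. Define
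$$\rho^2=n\|\Pi_J\beta_3\|_2^2,\qquad\delta=\sqrt{J\ell/n},\qquad K=\lceil\log n\rceil .$$
For $s\in\mathcal S_J$, integration by parts gives $|\int s\beta_3|\le Cb\|s'\|_2/N\le Cb(J/N)\|s\|_2$. Hence
$$\rho^2\le Cnb^2\min(1,J/N)^2. \tag{13}$$

Let $\psi(u)\in\mathbb R^J$ be an $L_2$-orthonormal basis of $\mathcal S_J$. Let $\iota$ be the coefficient vector of the function $1$, so that $\|\iota\|=1$. Let $Z_j$ have rows $n^{-1/2}X_{ij}\psi(U_i)^T$, and choose $V_j=Z_j(Z_j^TZ_j)^{-1/2}$. Put
$$\xi_i=\beta_3(U_i)X_{i3}+\varepsilon_i,\quad\tilde V=V_3-aV_1+aV_2,\quad z=\tilde V^T\xi,\quad M=\max_{j\ge4}\|V_j^T\xi\| .$$

**Lemma 12** *Assume (C7), $J\le\sqrt n/\log^3n$, $b=O(n^{-1/3})$ and $\rho^2\le J+\ell$. There is a constant $c_1>0$ such that, with probability tending to one:*

*(a) $\|V_j^TV_l-\Sigma_{jl}I\|\le C\delta$ for all $j,l$. Also $y=V_1\gamma_1^0+V_2\gamma_2^0+\xi$, where $\|\gamma_j^0-L\sqrt n\,\iota\|\le C\delta\sqrt n$.*

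*(b) $J+c\nu\le M^2\le C(J+\ell)$, and at most $K$ indices $j\ge4$ have $\|V_j^T\xi\|>M-c_1/\sqrt\ell$.*

*(c) $\max_{j\le3}\|V_j^T\xi\|\le CM$, $\ \|z\|^2\le vJ+2\rho^2+o(\nu)$, and $(\iota^Tz)^2=o(\nu)$.*

**Proof:** The assumptions imply
$$K\delta\sqrt{J+\ell}=o(\ell^{-1/2}). \tag{14}$$

(a) The change of basis from $\sqrt JB$ to $\psi$ has bounded norm. Lemma 7 thus gives $\|Z_j^TZ_l-\Sigma_{jl}I\|\le C\delta$ for all $j,l$. Both claims follow, with $\gamma_j^0=L\sqrt n(Z_j^TZ_j)^{1/2}\iota$.

(b) Given $(U_i,\xi_i)_{i\le n}$, the vectors $Z_j^T\xi$ for $j\ge4$ are independent centered Gaussian vectors with covariance $n^{-1}\sum_i\xi_i^2\psi(U_i)\psi(U_i)^T$. By Lemma 7 and $b^2=O(\delta)$, this matrix is within $C\delta$ of $I$. Hence $\|V_j^T\xi\|=\chi_j\{1+O(\delta)\}$ uniformly, where the $\chi_j$ are independent chi variables with $J$ degrees of freedom. Gaussian concentration gives $\max_j\chi_j\le\sqrt J+2\sqrt\ell$ with probability tending to one.

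Let $\Lambda(x)=-\log P(\chi_j>x)$. The logarithm of the chi density has derivative $(J-1)/t-t$. On $[x,x+1]$ this is at least $-2\{(x-\sqrt J)_++2\}$. Integrating the density over that interval shows that
$$\Lambda'(x)\le4\{(x-\sqrt J)_++2\}. \tag{15}$$
By the central limit theorem, $\Lambda(\sqrt J)$ is bounded in $J$. Thus $\Lambda(\sqrt J+c\sqrt\ell)\le\ell/2$ for small $c$, and so $\max_j\chi_j\ge\sqrt J+c\sqrt\ell$ with probability tending to one.

The variables $\Lambda(\chi_j)$ are independent standard exponentials. The gap between the largest and the $(K+1)$th largest is distributed as the maximum of $K$ standard exponentials. It exceeds $1$ with probability tending to one. By (15), the corresponding gap among the $\chi_j$ is at least $c/\sqrt\ell$. By (14), the factors $1+O(\delta)$ affect only the constants in these conclusions.

(c) Let $x=\xi-\varepsilon$ and $w=\sqrt n\int\psi\beta_3$. Then $\|w\|=\rho$ and $\iota^Tw=0$. For $j\le3$, the vector $Z_j^Tx$ has mean $\Sigma_{j3}w$ and total variance at most $6b^2J=o(1)$. Since $\delta\rho\to0$, we get $V_j^Tx=\Sigma_{j3}w+o_p(1)$ and $\tilde V^Tx=vw+o_p(1)$.

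Given the design, $V_j^T\varepsilon$ is standard Gaussian, and $\tilde V^T\varepsilon$ is centered Gaussian with covariance within $C\delta$ of $vI$. This proves the first claim and gives $\iota^Tz=O_p(1)$. It also gives
$$\|z\|^2\le vJ+C\delta J+O_p(\sqrt J)+\rho^2+O_p(\rho+1).$$
The last term is at most $\rho^2+O_p(1)$, and $\delta J+\sqrt J=o(\nu)$. ■

Put $M_-=M-c_1/(2\sqrt\ell)$. Since $M/\sqrt\ell=o(\nu)$, Lemma 12(b) gives $M_-^2\ge J+c\nu$. All bounds in the next lemma are uniform in $\gamma$, $I$ and $\mu$.

**Lemma 13** *Work on the event of Lemma 12, and set $\gamma_j^0=0$ for $j\ge3$. Let $\gamma$ be supported in a set $I\supset\{1,2\}$ with $|I|\le2K+3$. Suppose $\|g_j\|\le\mu$ for $j\in I$.*

*(a) For $j\in I$, $\|\gamma_j-\gamma_j^0\|\le C(M+\mu)$. For $j\ge4$ outside $I$, $\|g_j-V_j^T\xi\|\le CK\delta(M+\mu)$.*

*(b) If $I=\{1,2,3\}$ and $\|g_j\|\le\mu$ for all $j$, then $\mu\ge M_-$.*

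*(c) Suppose $\mu\ge M_-$. Suppose also that, for $j=1,2$, either $\gamma_j=0$ or $g_j$ is a nonnegative multiple of $\gamma_j$. Put $\bar\theta=\max(\|g_1\|,\|g_2\|)$ and $T=\mu^2-J$. If $\mu>n^{2/5}$, then $\|g_3+v\gamma_3\|\le\{2a+o(1)\}\mu$. If $\mu\le n^{2/5}$, then*
$$(K\delta+\mu/\sqrt n)\mu^2=o(T) \tag{16}$$
*and*
$$\|g_3+v\gamma_3\|^2\le vJ+2\rho^2+\tfrac32a^2\bar\theta^2+o(T). \tag{17}$$

**Proof:** For every $j$,
$$g_j=V_j^T\xi-\sum_{l\in I}V_j^TV_l(\gamma_l-\gamma_l^0). \tag{18}$$

(a) The submatrix $\Sigma_{II}$ is the identity outside one block of size at most three. Its inverse therefore has bounded absolute row sums. The perturbation in Lemma 12(a) has block row sums $O(K\delta)=o(1)$. Solving (18) for $j\in I$, in the maximum of the block norms, proves the first claim. Substitution into (18) proves the second.

(b) Part (a) gives $\mu\ge M-CK\delta(M+\mu)$. Now use (14).

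(c) We have $\tilde V^TV_3=vI+O(\delta)$ and $\tilde V^TV_l=O(\delta)$ for $l\ne3$. Thus (18) gives
$$g_3+v\gamma_3=z+a(g_1-g_2)+O(K\delta\mu). \tag{19}$$
If $\mu>n^{2/5}$, then $\|z\|\le CM=o(\mu)$, and the claim follows.

Let $\mu\le n^{2/5}$. If $\mu^2\ge2J$, then $\mu^2\le2T$ and (16) is immediate. Otherwise the left side of (16) is $O(K\delta J+J^{3/2}/\sqrt n)=o(\nu)$, while $T\ge c\nu$.

For $j=1,2$, the vector $g_j$ is a nonnegative multiple of $g_j+\gamma_j$. By (a), the latter equals $L\sqrt n\,\iota+O(\delta\sqrt n+\mu)$. Hence $g_j=\|g_j\|\iota+O\{(\delta+\mu/\sqrt n)\mu\}$. Substitute this into (19), square, and use (16):
$$\|g_3+v\gamma_3\|^2\le\big\|z+a(\|g_1\|-\|g_2\|)\iota\big\|^2+o(T)\le\|z\|^2+\tfrac32a^2\bar\theta^2+2(\iota^Tz)^2+o(T).$$
Lemma 12(c) completes the proof. ■

## Appendix D. Proof of Theorem 1

Use Lemmas 8–10 with $\bar\nu=\nu$ and with $\bar k$ a large constant multiple of $d_0\log n$. Under (4), the penalty (3) has $\zeta^2=2n\lambda$. It equals $h$ at zero and on $[\zeta,\infty)$, and strictly exceeds $h$ on $(0,\zeta)$. In particular, $2L_\pi(\tilde f)\le F(A_0)$.

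Suppose $L_\pi(f)\le L_\pi(\tilde f)$. If some block of $f$ had norm in $(0,\zeta)$, a rounding $f'$ with support $A$ would give
$$2L_\pi(f)>2L_h(f)\ge2L_h(f')\ge F(A)\ge F(A_0),$$
a contradiction. So no such block exists, and with $A$ the support of $f$,
$$2L_\pi(f)=F(A)+\Big\|P_Ay-\sum_jf_j\Big\|^2 .$$
Lemma 10(a) forces $A=A_0$ and $\sum_jf_j=P_{A_0}y$. By (8), $f=\tilde f$. ■

## Appendix E. Proof of Theorem 2

(a) Let $J$ be the least integer at least $p+1$ with $d_0nJ^{-2\alpha}\le\nu$. Then
$$J\le C\min\{(n^2/\ell)^{1/(4\alpha+1)},\,(n/\ell)^{1/(2\alpha)}\}.$$
The first bound gives $J=O(n^{2/5})$ and $\nu\le Cnr_n^2$. The second gives $J\ell\log^2n\le C\sqrt{n\ell}\log^2n=o(n)$, so (C6) holds. Take $T=C_1\nu$ and $\tau^2=\lambda/2$.

(b) Rescale so that $\sigma=1$. Take $U$ uniform, the $X_j$ random signs, and $\varepsilon$ standard normal, all independent. Fix a smooth function $\Psi$ supported in $(0,1)$ with $\|\Psi\|_2=1$. For $b=cr_n$, $N=\lceil r_n^{-1/\alpha}\rceil$ and $\omega\in\{-1,1\}^N$, let
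$$\beta_\omega(u)=b\sum_{l=1}^N\omega_l\Psi(Nu-l+1).$$
These functions have norm $b$ and satisfy (C1) for small $c$.

Let $Q_j$ be the law of the sample when $A_0=\{j\}$ and $\beta_j=\beta_\omega$, averaged over uniform $\omega$. Let $Q_0$ be the law with no signal. With $\omega'$ an independent copy of $\omega$,
$$1+\chi^2(Q_j,Q_0)=E\Big(\int_0^1e^{\beta_\omega\beta_{\omega'}}\Big)^n=E\Big(x_0+\frac{x_1}N\sum_l\omega_l\omega_l'\Big)^n .$$
Here $x_0=\int\cosh(b^2\Psi^2)\le1+Cb^4$ and $x_1=\int\sinh(b^2\Psi^2)\le Cb^2$. The right side is at most $e^{Cnb^4}\cosh(nx_1/N)^N$. Since $N\le n$ and $b\le1$, the Kullback–Leibler divergence satisfies
$$\mathrm{KL}(Q_j,Q_0)\le C\min(nb^2,\,n^2b^4/N).$$
If $r_n^2\le2\ell/n$, the first term in the minimum is at most $2c^2\ell$. Otherwise the second is at most $c^4n^2r_n^{4+1/\alpha}\le Cc^4\ell$. By Fano's inequality, the error probability averaged over $j$ is at least $1-Cc^2-(\log2)/\ell$. Take $c$ small. ■

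## Appendix F. Proof of Theorem 3

**Part (a).** Let $J$ be the least integer at least $p+1$ with $d_0nJ^{-2\alpha}\le\bar\nu$, where $\bar\nu=\nu+\varphi_nJ$. Then
$$J\le C\min\{(n^2/\ell)^{1/(4\alpha+1)},\,(n/\varphi_n)^{1/(2\alpha+1)}\},$$
so $\bar\nu\le Cnr_n^2(\varphi_n)$. Set $T=C_4\bar\nu$ and $\zeta^2=\zeta_n^2=\sigma^2J+T$, with $C_4\ge C_1$ chosen below. Under (C5′), Lemmas 8–10 apply with $\bar k=\lceil\sqrt{n/J}\rceil$, provided $b/r_n(\varphi_n)$ is large enough.

Let $\pi$ have threshold $\zeta$ and defect $\varphi\le\varphi_n$. Define $\bar\pi(t)=\pi(\max\{t,2\zeta\})-\pi(2\zeta)$. This function is nonnegative and nondecreasing. By concavity, its Lipschitz constant is at most $\{\pi(2\zeta)-\pi(\zeta)\}/\zeta\le\varphi\zeta/2$. Moreover,
$$h(t)+\bar\pi(t)\le\pi(t)\le(1+\varphi)\zeta^2/2+\bar\pi(t). \tag{20}$$

We claim that $L_\pi(f)>L_\pi(\tilde f)$ whenever $f$ has a rounding $f'$ with support $A\ne A_0$. Put
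$$D=\Big\|\sum_jf_j'-P_Ay\Big\|,\qquad\Xi=\sum_{j\in A_0}(\|\tilde f_j\|-\|f_j'\|)_+ .$$
Rounding does not change the values of $\bar\pi$. Thus (20) and Lemma 10(a) give
$$2L_\pi(f)-2L_\pi(\tilde f)\ge\Delta/8+qT/4+D^2-d_0\varphi\zeta^2-\varphi\zeta\Xi. \tag{21}$$
If $A$ is small, use (8), the identity $P_A-P_{A_0}=H_2-H_1$, and (11):
$$\Xi\le\sqrt{d_0\kappa}\,(D+\|H_1y\|+\|H_2y\|)\le C(D+\sqrt\Delta+\sqrt q\,\zeta).$$
If $A$ is not small, then $q\ge\bar k/2$, and (8) and (9) give $\Xi\le C\sqrt n\le Cq\zeta$. In both cases,
$$\varphi\zeta\Xi\le D^2+\Delta/8+Cq\varphi\zeta^2 .$$
The right side of (21) is therefore at least $q\{T/4-C\varphi(\sigma^2J+T)\}$, with $C$ free of $C_4$. This is positive for small $\varphi_*$ and large $C_4$, which proves the claim.

On the set $\{L_\pi\le L_\pi(\tilde f)\}$, the claim shows that blocks outside $A_0$ have norm less than $\zeta$. By (8), this set is bounded. Since $L_\pi$ is lower semicontinuous, a global minimizer exists.

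If a global minimizer omitted an element of $A_0$, every rounding would omit it too. If it contained an element outside $A_0$, Lemma 11(b) would give a rounding that keeps that element. Both cases contradict the claim.

**Part (b).** Let $r=r_n(\varphi_n)$. Considering which term of $r^2$ is largest shows that $nr^2\le C(\varphi_nN+\sqrt{N\ell}+\ell)$. By (13), with $b=cr$,
$$\rho^2\le Cc^2(\varphi_nJ+\nu). \tag{22}$$
For small $c$, Lemma 12 applies. Work on its event, and suppose that some concave penalty $\pi$ has a global minimizer with support $\{1,2,3\}$. We will show that
$$\varphi(\pi)J+\nu\le C\rho^2, \tag{23}$$
with $C$ free of $\pi$ and of the constant in $b=cr$. When that constant is small, (22) and (23) are incompatible with $\varphi(\pi)\ge\varphi_n$.

Use the notation of Lemma 11(a), and write $t=t_3$ and $\theta=\theta_3$. Lemma 13 applies with $\mu=\zeta$. It gives $\zeta\ge M_-$, so $T=\zeta^2-J$ is at least a constant multiple of $\nu$. It also gives $t\le C\zeta$. Furthermore,
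$$\|g_3+v\gamma_3\|=\theta+vt\ge v\zeta .$$
Since $v\ge7/9>2a$, Lemma 13(c) forces $\zeta\le n^{2/5}$. Thus $t_1$ and $t_2$ equal $L\sqrt n\{1+o(1)\}$ and exceed $t$. Concavity gives $\bar\theta\le\theta$.

Compare the minimizer with $(\gamma_1+a\gamma_3,\ \gamma_2-a\gamma_3,\ 0,\dots,0)$. The residual becomes $R+\tilde V\gamma_3$. The least squares part of (2) therefore changes by at most
$$(g_3-ag_1+ag_2)^T\gamma_3+(v+C\delta)t^2/2 .$$
For the penalty, use concavity and the inequality $\|x+w\|-\|x\|\le(x^Tw+\|w\|^2/2)/\|x\|$. It changes by at most
$$a(g_1-g_2)^T\gamma_3+C\zeta t^2/\sqrt n-\pi(t).$$
The total change is nonnegative. Hence $\pi(t)\le\theta t+s_0^2/2$, where $s_0>0$ is given by $s_0^2=\{v+C(\delta+\zeta/\sqrt n)\}t^2$. Since $\theta=\pi'(t)$, concavity gives
$$\pi(s)\le\theta s+s_0^2/2\qquad\text{for all }s\ge0. \tag{24}$$
Taking $s=s_0$ in the definition of the threshold gives $\zeta\le\theta+s_0$. By (16), $s_0^2=vt^2+o(T)$ and
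$$\Gamma:=(\theta+\sqrt v\,t)^2-\zeta^2\ge-o(T).$$

Now insert $J=\zeta^2-T$ and the identity
$$(\theta+vt)^2=v(\zeta^2+\Gamma)+2a^2\theta^2+2v(1-\sqrt v)\theta t$$
into (17). The result is
$$v\Gamma+vT+\tfrac12a^2\theta^2+2v(1-\sqrt v)\theta t\le2\rho^2+o(T).$$
Consequently $T$, $\Gamma$ and $\theta(\theta+t)$ are each at most $C\rho^2$. By (24) and $\zeta\le\theta+t$,
$$\varphi(\pi)\zeta^2=2\pi(2\zeta)-\zeta^2\le4\theta\zeta+s_0^2-\zeta^2\le4\theta(\theta+t)+\Gamma+o(T)\le C\rho^2 .$$
Since $\zeta^2\ge J$ and $\nu\le CT$, this proves (23). ■

## Appendix G. Proof of Theorem 4

Here $nr^2\le N$, so (13) gives $\rho^2\le a^2J/8$ for small $c$. Work on the event of Lemma 12, which does not depend on the scheme.

The optimality conditions for (5) give $\|g_j\|\le\mu^{(t)}$ for all $j$ at step $t$. Suppose that iterate $t_*$ has support $A_0$. Lemma 13(b) gives $\mu^{(t_*)}\ge M_-$, and hence $\mu^{(t)}\ge M_-$ for all $t\le t_*$. If instead a limit point has support $A_0$, its scores are bounded by $\lim_t\mu^{(t)}$. The same conclusion then holds with $t_*=\infty$.

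Let $I$ consist of $1$, $2$, the initial support, and the indices $j\ge4$ with $\|V_j^T\xi\|>M-c_1/\sqrt\ell$. Then $|I|\le2K+2$ and $3\notin I$. We show by induction that every iterate up to $t_*$ is supported in $I$, which is a contradiction.

Suppose iterate $t-1$ is supported in $I$. All weights outside $I$ at step $t$ then equal $\mu=\mu^{(t)}$. Let $\gamma$ minimize (5) among vectors supported in $I$. Its optimality conditions verify the hypotheses of Lemma 13(a) and (c). For $j\ge4$ outside $I$, part (a), (14) and $\mu\ge M_-$ give
$$\|g_j\|\le M-c_1/\sqrt\ell+CK\delta\mu<\mu .$$

For $j=3$, recall that $\gamma_3=0$. If $\mu>n^{2/5}$, part (c) gives $\|g_3\|\le\{2a+o(1)\}\mu<\mu$. Otherwise, (17) and $J\le\mu^2$ give
$$\|g_3\|^2\le\{v+\tfrac14a^2+\tfrac32a^2+o(1)\}\mu^2=\{1-\tfrac14a^2+o(1)\}\mu^2<\mu^2 .$$

Thus $\gamma$ solves the unrestricted convex problem (5), with strict inequalities outside $I$. All solutions have the same residual, because squared loss is strictly convex in the fitted vector. Every solution therefore vanishes outside $I$. ■

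## Appendix H. Proofs of Theorem 5 and Proposition 6

**Theorem 5.** Work on the event used in Appendix D. By Lemma 10(b) and (9), the initial value of $F(A)-F(A_0)$ is at most $n^3T$. Deletions lower this excess.

At a small set $A\ne A_0$ with no improving deletion, Lemma 10(c) shows that the algorithm makes an addition. That addition multiplies the excess by at most $1-1/(152\kappa^5d_0)$. Every set other than $A_0$ has excess at least $T/4$. So, while the visited sets remain small, there are at most
$$N_*=1+152\kappa^5d_0\log(4n^3)$$
additions. Since $\kappa$ does not depend on $\bar k$, we may take $\bar k\ge d_0\log n+N_*+d_0$. By induction, all visited sets are then small.

There are at most $d_0\log n+N_*$ deletions. The algorithm can stop only at $A_0$, and it does stop there by Lemma 10(a). Theorem 1 identifies its output with the global minimizer. ■

**Proposition 6.** Apply Lemmas 8 and 9 with $\bar\nu=\nu$ and $\bar k=\lceil(C_3+3)d_0\log n\rceil$. Write $\mathrm{RSS}(A)=\|(I-P_A)y\|^2$. For small $A$, the proof of Lemma 9 gives
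$$y^TH_3y\ge y^TH_1y/\kappa\ge\{\mathrm{RSS}(A)-\mathrm{RSS}(A_0)\}/\kappa .$$
Each forward step therefore multiplies the positive part of $\mathrm{RSS}(A)-\mathrm{RSS}(A_0)$ by at most $1-1/(\kappa d_0)$. If $C_3\ge2\kappa$, then (9) shows that the final set satisfies $\mathrm{RSS}(A)\le\mathrm{RSS}(A_0)+O(1)$. In the other direction, (11) gives
$$\mathrm{RSS}(A)\ge\mathrm{RSS}(A_0)-y^TH_2y\ge\mathrm{RSS}(A_0)-C\bar k(J+\nu).$$
Also $\mathrm{RSS}(A_0)=\|(I-P_{A_0})(e+\varepsilon)\|^2=n\sigma^2+O_p(\sqrt n+d_0J+\nu)$. Hence
$$J|\hat\sigma^2-\sigma^2|=O_p\{J/\sqrt n+\bar kJ(J+\nu)/n\}.$$
This is $o_p(\nu)$, because $J\le\sqrt n$ and $\bar k\sqrt J=o(\sqrt n)$. ■
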